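# MINIMUM PENALIZED DISTANCE ESTIMATORS OF A SYMMETRIC DENSITY: A TRUE CONSTRAINT THAT SLOWS CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gajek estimated a density by fitting a function $G$ to the empirical distribution function in the $L_1$-norm, with the penalty $\beta\|G^{(m+1)}\|_1$, and obtained the optimal $L_1$-rate $n^{-m/(2m+1)}$. We ask what happens when the density is known to be symmetric and $G$ is required to be symmetric too. Over symmetric densities on $[-1,1]$ whose penalty is at most a large constant, the worst-case rate becomes exactly $n^{-m/(2m+2)}$, and no choice of $\beta$, even by an oracle, improves it. If the fit is made in the $L_p$-norm, the optimal rate on this class is attained if and only if $1<p\le 2$. We find the exact exponent for every $p$ (for $2<p<\infty$, when $G$ is not required to be monotone). For the same reason, an $L_1$-fit to a fixed number $k$ of independent samples of equal size is rate optimal on this class if and only if $k$ is odd. By contrast, requiring $G$ to be a genuine distribution function does no harm to the $L_1$-fit, for any $m$.

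**1. Introduction.** Let $F_n$ be the empirical distribution function (df) of a sample from a df $F$ with density $f$. Fix an integer $m\ge1$, put $r=m+1$, and let $R(G)$ be the total variation of the distributional derivative $G^{(r)}$. A *minimum penalized distance* (MPD) estimator over a family $\mathscr F$ is a minimizer $\hat F_n\in\mathscr F$ of

$$d_n(G)=\|F_n-G\|_p^p+\beta R(G),\qquad \beta>0. \tag{1}$$

For $p=\infty$ the first term is $\|F_n-G\|_\infty$. The density is estimated by $\hat f_n=\hat F_n'$.

Estimators of this kind, with sup-norms in both terms, go back to Vapnik and Stefanyuk [12] and Reiss [10]. Gajek treated $L_2$-norms in [8], and the criterion (1) with $p=1$ in [9]. There he proved that $\mathrm E\|\hat f_n-f\|_1=O(n^{-m/(2m+1)})$ for a suitable $\beta$, provided that $R(F)<\infty$ and

$$\int|F(x+y)-F(x)|^{1/2}dx\le L|y|^{1/2}\quad\text{for small }|y|. \tag{2}$$

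His definition allows any family $\mathscr F$. His theorem is for the family of smooth df's when $m\le2$, and for a family of signed functions when $m>2$. The proof needs $\mathscr F$ to contain a kernel smoothing of $F_n$, and it does not suffice that $F\in\mathscr F$.

This raises a question. *Can true information about $F$, built into $\mathscr F$, make the estimator worse?* We answer it for two basic pieces of information: that $f$ is nonnegative, and that $f$ is even.

For $p=1$, nonnegativity is harmless for every $m$, and (2) can be weakened to $\int\sqrt f<\infty$. Symmetry is not harmless. On compactly supported densities with bounded $R(F)$, it lowers the rate to $n^{-m/(2m+2)}$, which is the rate guaranteed for an arbitrary family containing $F$. We also determine how this effect depends on $p$.

The closest work on symmetry is that of Schuster [11], who identified the symmetric df's nearest to a given one, without a penalty. For $p=1$ the distance in (1) is the Wasserstein distance. For that loss, Chen, Katsoulakis, Rey-Bellet and Zhu [5] show that invariance reduces the sample size needed, when both the fitted law and the test functions are made invariant. In (1) only the fitted law is. Carlier, Chenchene and Eichinger [3] study unpenalized minimizers of sums of Wasserstein distances, including their non-uniqueness. Minimum contrast estimators are known to be suboptimal on some very large or specially constructed sets [1], [4]. We know of no earlier result in which a symmetry constraint worsens the exponent of an MPD estimator.

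The results are stated in Section 2, and Section 3 explains their cause. The proofs are in the Appendix.

**2. The $L_1$-rates of convergence with and without symmetry.** Let $\mathscr G$ be the family of continuous functions $G$ on the line with $R(G)<\infty$. Let $\mathscr D$ consist of its nondecreasing members with values in $[0,1]$. The subfamilies defined by $G(x)+G(-x)=1$ are denoted by $\mathscr G^s$ and $\mathscr D^s$.

Since $G^{(r)}$ may be a measure, local compactness and lower semicontinuity give a minimizer of (1) in each of the four families. For $p<\infty$, a minimizer over $\mathscr D$ or $\mathscr D^s$ is a genuine df. Upper bounds below hold for any measurable choice of minimizer. We write $\bar F_n$ for the empirical df of the $2n$ points $\pm X_1,\dots,\pm X_n$.

THEOREM 2.1. *Let $p=1$, $R(F)<\infty$ and $\int\sqrt f<\infty$. Let $\hat F_n$ be an MPD estimator over $\mathscr G$ or $\mathscr D$. Then for all $n$, all $\beta>0$ and $i=1,\dots,m$,*

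$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le C\beta^{-i/r}\Big\{\Big(\frac{\beta^{1/r}}n\Big)^{1/2}\int\sqrt f+\beta R(F)\Big\}, \tag{3}$$

*where $C$ depends only on $m$. If $f$ is even, the same holds over $\mathscr G^s$ and $\mathscr D^s$, provided that $F_n$ is replaced by $\bar F_n$ in (1).*

The best $\beta$ in (3) gives

$$\mathrm E\|\hat f_n-f\|_1\le C\,R(F)^{1/(2m+1)}\Big(\int\sqrt f\Big)^{2m/(2m+1)}n^{-m/(2m+1)}\quad\text{for every }n.$$

From now on $F_n$ is left as it stands in (1). Let $\mathscr P$ be the class of even densities that vanish outside $[-1,1]$ and satisfy $R(F)\le M$. Here $M$ is fixed and exceeds a constant depending only on $m$. The error is measured by

$$e(G)=\int_{-1}^1|G'-f|.$$

The minimax rate on $\mathscr P$ is $n^{-m/(2m+1)}$, since $|X_1|,\dots,|X_n|$ are sufficient and the usual lower bound ([7], Chapter 4) applies to their density. Define

$$\varrho(p)=\begin{cases}\dfrac m{2m+2}, & p=1\text{ or }p=\infty,\\[2mm] \dfrac m{2m+1}, & 1<p\le2,\\[2mm] \dfrac{m(p+2m+2)}{2(m+1)p+2m(2m+3)}, & 2<p<\infty.\end{cases} \tag{4}$$

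On $[2,\infty]$ this exponent decreases strictly and continuously from $m/(2m+1)$ to $m/(2m+2)$.

THEOREM 2.2. (i) *For each $1\le p\le\infty$ there is a sequence $\beta(n)$ for which the MPD estimator over $\mathscr G^s$ satisfies*

$$\sup_{f\in\mathscr P}\mathrm E\,e(\hat F_n)\le Cn^{-\varrho(p)}.$$

*If $p\le2$ or $p=\infty$, the same holds over $\mathscr D^s$.*

(ii) *Let $p=1$ or $2<p\le\infty$, and let $\varepsilon>0$. There is $c>0$ such that, for every large $n$, some $f\in\mathscr P$ has the following property. With probability at least $1-\varepsilon$, for all $\beta>0$ simultaneously, every MPD estimator over $\mathscr G^s$ or $\mathscr D^s$ satisfies*

$$e(\hat F_n)\ge cn^{-\varrho(p)}.$$

(iii) *For each $p<\infty$ and a suitable $\beta(n)$, the MPD estimators over $\mathscr G$ and $\mathscr D$ attain the rate $n^{-m/(2m+1)}$ uniformly on $\mathscr P$.*

Part (ii) allows $\beta$ to depend on the data and on $f$. In particular, it also covers the criterion $\|F_n-G\|_p+\beta R(G)$, whose minimizers minimize (1) for another, data-dependent, value of $\beta$.

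COROLLARY 2.3. *The MPD estimator over $\mathscr G^s$, or over $\mathscr D^s$, can be tuned to attain the minimax rate on $\mathscr P$ if and only if $1<p\le2$.*

The density in Theorem 2.2 (ii) depends on $n$. For $p=1$ the slow rate also occurs at fixed smooth densities, such as the normal one, if the minimizer is chosen badly.

THEOREM 2.4. *Let $p=1$, and let $f$ be even with $R(F)<\infty$. Suppose that $f^{(m)}$ is continuous and nonzero on some interval. For each $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$ with probability at least $1-\varepsilon$. For every $\beta>0$, each of $\mathscr G^s$ and $\mathscr D^s$ contains an exact minimizer of (1) with*

$$\|\hat f_n-f\|_1\ge cn^{-m/(2m+2)}.$$

Finally, let $F_{n,1},\dots,F_{n,k}$ come from $k$ independent samples of size $n$ from $f$, with $k$ fixed. Consider the penalized Wasserstein median, that is, a minimizer over $\mathscr G$ or $\mathscr D$ of

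$$\sum_{l=1}^k\|F_{n,l}-G\|_1+\beta R(G).$$

THEOREM 2.5. *If $k$ is odd, this estimator satisfies (3) under the assumptions on $F$ made in Theorem 2.1, with $C$ depending on $m$ and $k$. If $k$ is even, its best worst-case rate on $\mathscr P$ is exactly $n^{-m/(2m+2)}$, in the sense of Theorem 2.2 (i) and (ii).*

**3. Some comments.** Put $D=F_n-\bar F_n$. Almost everywhere $D$ is even, while $G-\bar F_n$ is odd for symmetric $G$. Pairing $x$ with $-x$, we get for such $G$ and $p<\infty$

$$\|F_n-G\|_p^p=\|D\|_p^p+\int\Phi_{|D|}(G-\bar F_n),\qquad \Phi_d(t)=\tfrac12\big(|t+d|^p+|t-d|^p\big)-d^p. \tag{5}$$

Likewise $\|F_n-G\|_\infty=\big\||G-\bar F_n|+|D|\big\|_\infty$. The function $\Phi_d$ is even and convex. By homogeneity and its behaviour at $0$ and $\infty$,

$$\Phi_d(t)=(|t|-d)_+\quad(p=1),\qquad \Phi_d(t)\asymp t^2(d+|t|)^{p-2}\quad(1<p<\infty). \tag{6}$$

Thus for $p=1$ the distance is constant throughout a tube around $\bar F_n$ whose width is of order $n^{-1/2}$. The optimal rate requires following the data to within $n^{-(m+1)/(2m+1)}$, which is much finer. Inside the tube only the penalty acts, however small $\beta$ is, and it erases genuine features of $f$. An even number of samples creates the same tube between the two middle empirical df's.

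For $p>2$ there is a different obstacle. The fit is weighted by about $|D|^{p-2}$, which is large in the centre and small in the tails. No single $\beta$ suits both regions.

For $p=1$ the remedy is in Theorem 2.1: symmetrize the data as well as the family.

The assumptions of Theorem 2.1 are strictly weaker than those of [9]. Lemma 3.1 there shows that (2) implies $\int\sqrt f<\infty$. Conversely, place smooth bumps of mass proportional to $j^{-2}$ and width $j^{-1/(2m)}$ at the points $3j$, $j\ge1$. Then $\int\sqrt f$ and $R(F)$ are finite, but the integral in (2) diverges for every $y\ne0$.

One case is incomplete. For $\mathscr D^s$ and $2<p<\infty$ we prove the lower bound $n^{-\varrho(p)}$, but not a matching upper bound. Corollary 2.3 does not need it.

## APPENDIX

Constants $c,C$ may change from line to line. They never depend on $n$ or $\beta$, and they are uniform over $\mathscr P$. Intervals are open. We write $\|u\|_J$ for the $L_1$-norm of a function, or the total variation of a measure, on $J$, and put $R_J(u)=\|u^{(r)}\|_J$. The interval concentric with $J$ and a quarter as long is denoted by $J^\circ$.

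We use the Landau–Kolmogorov inequality ([6], Chapter 2)

$$\|u^{(j)}\|_J\le C\big(t^{-j}\|u\|_J+t^{l-j}\|u^{(l)}\|_J\big),\qquad 0\le j\le l\le r,\quad 0<t\le|J|. \tag{7}$$

For bounded $J$, Taylor's formula gives a polynomial $P$ of degree less than $m$ with

$$\sup_J|u'-P|\le|J|^{m-1}R_J(u),\qquad\text{whence}\quad \sup_J|u'|\le C\big(|J|^{-1}\|u'\|_J+|J|^{m-1}R_J(u)\big). \tag{8}$$

In particular, the densities in $\mathscr P$ are uniformly bounded.

Put $Z=F_n-F$ and $\xi=1+\sqrt n\|Z\|_\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\xi$ has uniformly sub-Gaussian tails. If an interval $I$ has probability $\mu$, then the oscillation of $Z$ on $I$ satisfies

$$\mathrm E\operatorname{osc}_IZ\le C\min\big(\mu,\sqrt{\mu/n}\big),\qquad \big(\mathrm E(\operatorname{osc}_IZ)^q\big)^{1/q}\le C_q\big(\sqrt{\mu/n}+1/n\big). \tag{9}$$

Indeed, let $N$ observations fall in $I$. Then $n\operatorname{osc}_IZ$ is at most $N+n\mu$. It is also at most $|N-n\mu|+2N\Delta$, where $\Delta$ is the Kolmogorov statistic of those observations, and we apply the same inequality conditionally on $N$.

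For even $f$, the oscillations of $\bar F_n-F$ and of $D$ on $I$ are at most the average of $\operatorname{osc}_IZ$ and $\operatorname{osc}_{-I}Z$. So they obey (9) too.

The first lemma replaces the kernel estimator of [9] by a genuine df.

LEMMA A.1. *Let $Y$ be any df, $R(F)<\infty$ and $h>0$. Put $I_j=((j-1)h,(j+1)h)$, $\sigma_j=\operatorname{osc}_{I_j}(Y-F)$ and $B=h\sum_j\sigma_j+h^rR(F)$. There is a df $G_h\in\mathscr D$ such that*

$$|G_h-Y|\le C\sum_j\sigma_j1_{I_j},\qquad \|G_h^{(i)}-F^{(i)}\|_1\le Ch^{-i}B\quad(1\le i\le r), \tag{10}$$

*with $C$ depending only on $m$. If $Y$ and $F$ are symmetric, so is $G_h$.*

Proof. Take a smooth even $\psi\ge0$, compactly supported in $(-1,1)$, with $\sum_j\psi(x-j)=1$. Put $\psi_j(x)=\psi(x/h-j)$, $a_j=\int\psi_j\,dF$ and $b_j=\int\psi_j\,dY$. Define

$$g_j=\theta_j\psi_jf+(b_j-a_j)_+\psi_j/h,\qquad\theta_j=\min(1,b_j/a_j),$$

with $\theta_j=1$ if $a_j=0$. Then $g_j\ge0$ and $\int g_j=b_j$. Let $G_h$ have the density $\sum g_j$. The claim about symmetry is clear.

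Integration by parts gives $|\int_{(-\infty,x]}\psi_j\,d(Y-F)|\le C\sigma_j$ for all $x$, and so $|b_j-a_j|\le C\sigma_j$. Also, $g_j-\psi_jf$ has constant sign and integral $b_j-a_j$. Hence $\int_{-\infty}^xg_j-\int_{(-\infty,x]}\psi_j\,dY$ is bounded by $C\sigma_j$, and it vanishes outside $I_j$. Summing over $j$ gives the first bound.

Since $f\ge0$, (8) and the equivalence of norms on polynomials of degree less than $m$ give $\|f\|_{I_j}\le C(a_j+h^mR_{I_j}(F))$. By (7) and Leibniz's rule,

$$\|(\psi_jf)^{(l)}\|_1\le C\big(h^{-l}a_j+h^{m-l}R_{I_j}(F)\big),\qquad 0\le l\le m.$$

As $(1-\theta_j)a_j\le C\sigma_j$, it follows that

$$\|(g_j-\psi_jf)^{(l)}\|_1\le C\big(h^{-l}\sigma_j+h^{m-l}R_{I_j}(F)\big).$$

Take $l=i-1$ and sum over $j$. ∎

Suppose that $f\in\mathscr P$, that $Y$ is $F_n$ or $\bar F_n$, and that $1/n\le h\le1$. Only $O(1/h)$ of the $\sigma_j$ are nonzero. Put $a(h)=h^r+\sqrt{h/n}$. By (9) and (10), for fixed $1\le q<\infty$ each moment of

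$$\big(\|G_h-Y\|_q+h\|G_h'-f\|_1+h^rR(G_h)\big)/a(h) \tag{11}$$

is bounded uniformly in $n$, $h$ and $f$.

The next lemma is a cut-off estimate of the kind used for Caccioppoli inequalities. For $J=(x_0,x_1)$ put $\eta(x)=4(x-x_0)_+(x_1-x)_+/|J|^2$ and $\chi=\eta^{2r}$.

LEMMA A.2. *If $G\in\mathscr G$, $R_J(H)<\infty$ and $u=G-H$, then*

$$R(G-\chi u)\le R(G)-\tfrac12\int\chi|u^{(r)}|+2R_J(H)+C|J|^{-r}\int\eta^r|u|.$$

Proof. By scaling we may assume $J=(-1,1)$. We have

$$(G-\chi u)^{(r)}=(1-\chi)G^{(r)}+\chi H^{(r)}-\sum_{j=1}^r\binom rj\chi^{(j)}u^{(r-j)}.$$

The first two terms have total variation at most $R(G)-\int\chi|u^{(r)}|+2R_J(H)$.

For the sum, note that $|\chi^{(j)}|\le C\eta^{2r-j}$. Split $J$ dyadically into intervals $I$ on which $\eta\asymp|I|$. By (7) with $t=\delta|I|$, $0<\delta<1$,

$$\int_I|\chi^{(j)}u^{(r-j)}|\le C_\delta\int_I\eta^r|u|+C\delta\int_I\chi|u^{(r)}|.$$

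Sum over $I$ and $j$, and take $\delta$ small. ∎

The third lemma smooths $G$ locally without moving it far from the data, and it preserves monotonicity.

LEMMA A.3. *There are $c_0>0$ and $C_0\ge3$, depending only on $m$, with the following property. Let $G,H\in\mathscr G$, and let $Y$ be a function. Suppose that $J$ is bounded, $\|G'-H'\|_J\le a$ and $\operatorname{osc}_J(Y-H)\le a$, where $a>0$. Then some $\tilde G\in\mathscr G$, equal to $G$ outside $J$, satisfies:*

(a) *at each point of $J$, either $\tilde G$ lies between $G$ and $Y$, or $|\tilde G-Y|\le C_0a$;*

(b) *$R(\tilde G)\le R(G)-c_0R_{J^\circ}(G-H)+2R_J(H)+C_0a|J|^{-m}$;*

(c) *$\tilde G\in\mathscr D$ if $G\in\mathscr D$ and $H'\ge C_0a/|J|$ on $J$.*

Proof. Put $v=G-H$, and apply the weak-type Hardy–Littlewood maximal inequality to $v'1_J$. It gives points $x_0$ and $x_1$, in the first and last quarters of $J$, such that

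$$|v(x)-v(x_l)|\le Ca|x-x_l|/|J|\qquad(x\in J,\ l=0,1).$$

Let $\eta$ and $\chi$ belong to $J'=(x_0,x_1)$, and let $L$ be the chord of $v$ over $J'$. Then $|L'|\le2a/|J|$, and $|v-L|\le C_1a\eta$ on $J'$.

Put $s=1$ if $G\ge Y$ somewhere in $J$, and $s=-1$ otherwise. Define

$$H_1=H+L-sC_1a\eta,\qquad u=G-H_1,\qquad\tilde G=G-\chi u.$$

Then $0\le su\le2C_1a\eta$ on $J'$.

Since $\operatorname{osc}_J(G-Y)\le2a$, we have $s(G-Y)\ge-2a$ on $J$. Therefore

$$-(2+2C_1)a\le s(\tilde G-Y)\le s(G-Y),$$

which gives (a). Lemma A.2 on $J'$ gives (b), because $R_{J'}(H_1-H)\le Ca|J|^{-m}$ and $\chi\ge c$ on $J^\circ$. Finally, $|\chi'u|\le Ca\chi/|J|$, so

$$\tilde G'=(1-\chi)G'+\chi H_1'-\chi'u\ge(1-\chi)G'+\chi\,(H'-Ca/|J|).$$

This gives (c). ∎

**Proof of Theorem 2.1.** Take $h=\beta^{1/r}$, and let $Y$ be $F_n$ or $\bar F_n$, as the case may be. Following [9], we compare $\hat F_n$ with a smooth function close to the data, here $G_h$. By (10),

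$$\|\hat F_n-Y\|_1+h^rR(\hat F_n)\le\|G_h-Y\|_1+h^rR(G_h)\le CB.$$

Applying (7) to $\hat F_n-G_h$, and then (10), we get $\|\hat F_n^{(i)}-F^{(i)}\|_1\le Ch^{-i}B$.

It remains to bound $\mathrm EB$. Let $\mu_j=\int_{I_j}f$. If $\mu_j>h^mR_{I_j}(F)$, then (8) gives $\sup_{I_j}f\le C\mu_j/h$, and so $\mu_j\le C(\mu_j/h)^{1/2}\int_{I_j}\sqrt f$. Thus in either case

$$\min\big(\mu_j,\sqrt{\mu_j/n}\big)\le h^mR_{I_j}(F)+C(nh)^{-1/2}\int_{I_j}\sqrt f.$$

By (9), $\mathrm EB\le C\big(h^rR(F)+\sqrt{h/n}\int\sqrt f\big)$, which is (3). ∎

**Proof of Theorem 2.2 (iii).** Take $h=n^{-1/(2m+1)}$, $\beta=h^{rp}$ and $Y=F_n$. By (11), $d_n(\hat F_n)\le d_n(G_h)=\beta W$ with $\mathrm EW\le C$. Hence $\|\hat F_n-F_n\|_p\le h^rW^{1/p}$ and $R(\hat F_n)\le W$. Now (7), applied to $\hat F_n-G_h$ on $(-1,1)$, and (11) give $\mathrm E\,e(\hat F_n)\le Ch^m$. ∎

In the next three proofs $Y=\bar F_n$. For arbitrary $G\in\mathscr G$ put

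$$Q(G)=\int\Phi_{|D|}(G-Y)+\beta R(G),$$

with the integral replaced by $\||G-Y|+|D|\|_\infty$ if $p=\infty$. The functional $Q$ is convex and invariant under $G\mapsto1-G(-\,\cdot)$. By (5) and averaging, *an MPD estimator over $\mathscr G^s$ (or $\mathscr D^s$) minimizes $Q$ over the whole of $\mathscr G$ (or $\mathscr D$)*.

For $x>0$,

$$2nD(x)=\#\{i:X_i<-x\}-\#\{i:X_i>x\}.$$

This is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $\tau(x)=\mathrm P(|X_1|>x)$. Suppose that $f$ is bounded and $\tau(x^*)$ is bounded away from zero. By the central limit theorem at $x^*$ and by (9), for each $\varepsilon>0$ there are $\delta>0$ and an arbitrarily short interval $S\ni x^*$ such that

$$\mathrm P\big(\inf_S|D|\ge\delta n^{-1/2}\big)\ge1-\varepsilon/4\quad\text{for large }n. \tag{12}$$

For $2<p<\infty$ we shall use the two scales

$$w=n^{-\varrho(p)/m},\qquad \ell=1/(nw^{2m}).$$

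It follows from (4) that

$$n^{-1/(2m+1)}<w<n^{-1/(2r)},\qquad 1/n<\ell<n^{-1/(2m+1)},\qquad w^{rp}=n^{(1-p)/2}\ell^{r+1/2}, \tag{13}$$

and each of these inequalities holds with a power of $n$ to spare.

**Proof of Theorem 2.2 (i).** *The cases $p=1$ and $p=\infty$.* Take $\beta=n^{-1/2}$. For any family containing $F$, the inequality $d_n(\hat F_n)\le d_n(F)$ gives

$$\|\hat F_n-F\|_p+\beta R(\hat F_n-F)\le2\|Z\|_p+2\beta M.$$

The right-hand side has expectation $O(n^{-1/2})$. Apply (7) on $(-1,1)$ with $t=\beta^{1/r}$.

*The case $1<p\le2$.* Take $h=n^{-1/(2m+1)}$ and $\beta=n^{-p/2}h$. We first show that

$$\mathrm E\,Q(G_h)\le C\beta. \tag{14}$$

By (11), $\mathrm ER(G_h)\le C$. For $x>0$ put

$$s(x)=1/n+\sum_j\sigma_j1_{I_j}(x),\qquad \nu(x)=1/n+\mathrm P\big(\big||X_1|-x\big|\le2h\big).$$

By (9), $(\mathrm Es^q)^{1/q}\le C_q\sqrt{\nu/n}$. By (6) and (10),

$$\Phi_{|D|}(G_h-Y)\le C\min\big\{s^p,\ s^2(|D|+1/n)^{p-2}\big\}.$$

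Conditioning on the number of nonzero summands shows that every atom of $2nD(x)$ has mass at most $C(1+n\tau(x))^{-1/2}$. Consequently

$$\mathrm E(|D|+1/n)^{-\gamma}\le C_\gamma\big((\tau+1/n)/n\big)^{-\gamma/2},\qquad 0\le\gamma<1.$$

As $2-p<1$, Hölder's inequality and the two bounds in the minimum give

$$\mathrm E\,\Phi_{|D|}(G_h-Y)\le Cn^{-p/2}\,\nu\,(\nu+\tau)^{p/2-1}.$$

Now $\nu(x)+\tau(x)\ge1/n+\tau(x-2h)$, and $\tau(x-2h)\ge\tau(|X_1|)$ when $|X_1|\ge x-2h$. Since $\tau(|X_1|)$ is uniformly distributed, Fubini's theorem yields

$$\int_0^3\nu(\nu+\tau)^{p/2-1}\le3n^{-p/2}+4h\,\mathrm E\,\tau(|X_1|)^{p/2-1}\le Ch.$$

The function $\Phi_{|D|}(G_h-Y)$ is even almost everywhere and vanishes for $|x|>3$. This proves (14).

Thus $Q(\hat F_n)\le\beta W$ with $\mathrm EW\le C$, and in particular $R(\hat F_n)\le W$. Put $b=h^r\xi^{2-p}$. Both $b$ and $|D|$ are at most $\xi n^{-1/2}$, and $t(d+t)^{p-2}$ increases with $t>0$. So for $|t|\ge b$, (6) gives

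$$\Phi_{|D|}(t)\ge c|t|\,b\,(\xi n^{-1/2})^{p-2}=c|t|\,\beta h^{-r}.$$

Hence $\|\hat F_n-Y\|_{(-1,1)}\le Ch^r(\xi+W)$. We conclude by (7) and (11), as in part (iii).

*The case $2<p<\infty$, for $\mathscr G^s$.* Take $\beta=w^{rp}$. Let $\Omega$ be the event that $\xi\le\log n$ and that $Z$ oscillates by at most $w^r$ on every interval of length $w$. By (9) and (13), $\mathrm P(\Omega^c)$ decreases faster than any power of $n$. Comparison with $F$ and (7) always give $e(\hat F_n)\le C/\beta$. So it suffices to work on $\Omega$, with $n$ large.

Take $O(1/w)$ intervals $J$ of length $w$, with bounded overlap, whose middle quarters cover $(-1,1)$. Fix one of them and put

$$\omega=\big(w^r+\sup_J|D|\big)^{p-2}.$$

Let $h=h_J$ be the largest of the numbers $w2^{-j}$, $j\ge0$, with $\omega\,a(h)h^r\le\beta$. The value $j=0$ is excluded, so $h\le w/2$ and $\omega\,a(h)h^r\asymp\beta$. Put $H=G_h$ and $u=\hat F_n-H$.

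On $\Omega$ we have $|H-Y|\le Cw^r$ and $\operatorname{osc}_JD\le w^r$. By (6), on $J$,

$$\Phi_{|D|}(H-Y)\le C\omega(H-Y)^2,\qquad \omega t^2\le C\big(\Phi_{|D|}(t)+\beta\big)\quad\text{for all }t. \tag{15}$$

For the second bound, distinguish whether or not $|t|+|D|\ge w^r$.

Since $Q(\hat F_n)\le Q(\hat F_n-\chi u)$, the convexity of $\Phi$ and Lemma A.2 give

$$\int\chi\,\Phi_{|D|}(\hat F_n-Y)+\frac\beta2\int\chi|u^{(r)}|\le\int_J\Phi_{|D|}(H-Y)+2\beta R_J(H)+C\beta w^{-r}\int\eta^r|u|.$$

Since $\beta w^{-2r}\le\omega$, for any $\delta>0$ we have $\beta w^{-r}\eta^r|u|\le\delta\omega\chi u^2+C_\delta\beta$. Using (15) and taking $\delta$ small, we obtain

$$\omega\int\chi u^2+\beta\int\chi|u^{(r)}|\le C\Big(\omega\int_J(H-Y)^2+\beta R_J(H)+\beta w\Big).$$

Write $a=a(h)$. Divide by $\omega a$, use $|u|\le a+u^2/a$, and apply (7) on $J^\circ$ with $t=h/2$. This gives

$$\|u'\|_{J^\circ}\le Ch^{-1}\Big(aw+a^{-1}\int_J(H-Y)^2+h^rR_J(H)\Big).$$

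Now group the intervals $J$ by the value of $h_J$. We get $e(\hat F_n)\le\sum_hU_h1_{E_h}$ on $\Omega$, where $E_h$ is the event that some $h_J$ equals $h$, and

$$U_h=Ch^{-1}\big(a+a^{-1}\|G_h-Y\|_2^2+h^rR(G_h)\big)+\|G_h'-f\|_1.$$

By (11), $(\mathrm EU_h^2)^{1/2}\le C(h^m+(nh)^{-1/2})$ for $h\ge1/n$.

For $h\le\ell$ we have $a(h)\le2\sqrt{h/n}$, and always $\omega\le(\xi n^{-1/2})^{p-2}$. So by (13) the event $E_h$ then forces

$$\xi^{p-2}\ge c(\ell/h)^{r+1/2}.$$

This excludes $h<1/n$ on $\Omega$, and it shows that $\mathrm P(E_h)\le C(h/\ell)^2$. By the Cauchy–Schwarz inequality, with sums over the dyadic values of $h$,

$$\mathrm E\,e(\hat F_n)1_\Omega\le C\sum_{\ell<h\le w}\big(h^m+(nh)^{-1/2}\big)+C\sum_{h\le\ell}(nh)^{-1/2}\frac h\ell\le C\big(w^m+(n\ell)^{-1/2}\big).$$

Both terms in the last bracket equal $n^{-\varrho(p)}$. ∎

**Proof of Theorem 2.2 (ii).** *The density.* For $2<p<\infty$ let $w$ be as in (13). For $p=1$ and $p=\infty$ define $w$ by $w^r=\theta n^{-1/2}$, with a small constant $\theta$ to be chosen. In every case $w^m\asymp n^{-\varrho(p)}$ and $nw^{2m+1}\to\infty$.

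Fix a smooth even density $f_0$ supported in $\{1/3\le|x|\le2/3\}$, with df $F_0$. Put $T_0=(0,1/3)$ if $p=1$, and $T_0=(2/3,1)$ if $p>2$. Let $0\le\zeta\le1$ be smooth, compactly supported in $T_0$, and equal to $1$ on an interval $T$. Define

$$f(x)=(1-\pi_n)f_0(x)+w^m\zeta(|x|)\big(2C_0+\cos(x/w)\big),$$

where $\pi_n=O(w^m)$ makes the integral equal to one. For large $n$ we have $R(F)\le R(F_0)+1$. So $f\in\mathscr P$ if $M\ge R(F_0)+1$.

The interval $T_0$ has probability $O(w^m)$. By (9), with probability tending to one,

$$\operatorname{osc}_{T_0}(Y-F)\le w^r,\qquad\operatorname{osc}_{T_0}D\le w^r. \tag{16}$$

We work on this event. If $p>2$, then $|D|\le w^r$ on $T_0$, because $D(1)=0$.

*Removing an oscillation.* Let $K$ be a large multiple of $4$, to be fixed depending only on $m$. Place at least $c/w$ disjoint intervals of length $Kw$ in $T$. If $e(\hat F_n)<cw^m$, then one of them, say $J$, has

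$$\|\hat f_n-f\|_J\le w^r. \tag{17}$$

Suppose that (17) holds. On each interval $I\subset T$ of length $w$, the $L_1$-distance from $f$ to the polynomials of degree less than $m$ is at least $c_1w^r$. This follows by scaling and by compactness of the set of phases of the cosine. Hence, by (8),

$$w^mR_I(\hat F_n)\ge c_1w^r-\|\hat f_n-f\|_I.$$

Summing over $K/4$ such intervals gives $R_{J^\circ}(\hat F_n)\ge(c_1K/4-1)w$.

Apply Lemma A.3 with $G=\hat F_n$, $H(x)=2C_0w^mx$ and $a=2Kw^r$. Its hypotheses hold by (16) and (17), and so does the condition on $H'$ in (c). Moreover $H^{(r)}=0$ and $C_0a|J|^{-m}\le2C_0w$. Fixing $K$ large, we obtain $\tilde G$ with

$$R(\tilde G)\le R(\hat F_n)-w.$$

It belongs to $\mathscr D$ if $\hat F_n$ does. At each point of $J$ it either lies between $\hat F_n$ and $Y$, or is within $C_2w^r$ of $Y$, where $C_2=2KC_0$.

*The cases $p=1$ and $p=\infty$.* The law of $\sqrt nD(1/3)$ tends to $N(0,1/4)$. Choose $\theta$ so small that, for large $n$,

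$$|D(1/3)|\ge(C_2+1)w^r$$

with probability at least $1-\varepsilon/2$. Consider this event.

If $p=1$, then $|D|\ge C_2w^r$ on $J$ by (16). By (6), passing from $\hat F_n$ to $\tilde G$ does not increase $\Phi_{|D|}$ at any point.

If $p=\infty$, then wherever $\tilde G$ is not between $\hat F_n$ and $Y$ we have

$$|\tilde G-Y|+|D|\le(C_2+1)w^r\le\|D\|_\infty.$$

So again the first term of $Q$ does not increase.

In both cases $Q(\tilde G)<Q(\hat F_n)$, whatever $\beta>0$ may be. This contradiction shows that $e(\hat F_n)\ge cw^m$.

*The case $2<p<\infty$, large $\beta$.* Since $\Phi_d(t)\le(d+|t|)^p$, the first term of $Q$ increases by at most $C_3w^{rp+1}$, where $C_3=K(C_2+1)^p$. We reach the same contradiction for all $\beta>C_3w^{rp}$.

*The case $2<p<\infty$, small $\beta$.* Let $\beta\le C_3w^{rp}$. Then

$$Q(\hat F_n)\le W:=\int\Phi_{|D|}(G_\ell-Y)+C_3w^{rp}R(G_\ell),$$

and $W$ does not depend on $\beta$. Both $|D|$ and $|G_\ell-Y|$ are at most $C\xi n^{-1/2}$. Thus (6), (11) and (13) give $\mathrm EW\le Cn^{-p/2}\ell$.

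Use (12) with an interval $S\subset(1/3,2/3)$ on which $f_0$ is bounded away from zero. By (6), $\Phi_{|D|}(t)\ge c|D|^{p-2}t^2$. Markov's inequality and the Cauchy–Schwarz inequality now show that, with probability at least $1-\varepsilon/2$, all the minimizers under consideration satisfy

$$\|\hat F_n-Y\|_S\le C_4\sqrt{\ell/n}. \tag{18}$$

Let $S'$ be the left half of $S$. Put $y=\Lambda\ell$, where $\Lambda$ is a constant, and

$$V=\int_{S'}\big|(Y-F)(x+y)-(Y-F)(x)\big|\,dx.$$

The variable $2n(Y(x+y)-Y(x))$ is binomial, with success probability of order $y\to0$, and $ny\to\infty$. Hence $\mathrm EV\ge c_2\sqrt{y/n}$ for large $n$, with $c_2$ independent of $\Lambda$.

Changing one observation changes $V$ by at most $y/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}V\le y^2/n=o(y/n)$. So $V\ge\frac12c_2\sqrt{y/n}$ with probability tending to one. By (18),

$$y\,e(\hat F_n)\ge V-2\|\hat F_n-Y\|_S\ge\big(\tfrac12c_2\sqrt\Lambda-2C_4\big)\sqrt{\ell/n}.$$

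For large $\Lambda$ this yields $e(\hat F_n)\ge c(n\ell)^{-1/2}=cw^m$. ∎

**Proof of Theorem 2.4.** By symmetry and (12), there are $\delta>0$, a sign $s$ and a bounded interval $T\subset(0,\infty)$ with two properties. First, $f$ and $sf^{(m)}$ are bounded and bounded away from zero on $T$. Second, for large $n$ we have $\inf_T|D|\ge\delta n^{-1/2}$ with probability at least $1-\varepsilon/4$.

Define $w$ by $C_0w^r=\delta n^{-1/2}$, and place at least $c/w$ disjoint intervals $J$ of length $w$ in $T$. By (9), with probability tending to one, $\operatorname{osc}_J(Y-F)\le w^r$ for all of them. We work on the intersection of these two events.

Take any $\beta>0$ and any minimizer $\hat F_n$. Let $0<\kappa\le1$ be a small constant. Consider an interval $J$ with $\|\hat f_n-f\|_J\le\kappa w^r$. We shall alter $\hat F_n$ on $J$ so that this error becomes at least $\kappa w^r$, without increasing $Q$.

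Apply Lemma A.3 with $H=F$ and $a=w^r$. By (a) and (6), the first term of $Q$ does not increase. Minimality and (b) therefore give $R_{J^\circ}(\hat F_n-F)\le Cw$. By (8),

$$\sup_{J^\circ}|\hat f_n-f|\le Cw^m,$$

so $\hat f_n$ is bounded away from zero on $J^\circ$.

Divide $J^\circ$ into $2r+1$ equal parts, and call every second one $B_0,\dots,B_r$, starting from the first. Take a smooth $0\le\varphi\le1$ supported in $B_l$, with $\int\varphi\ge cw$ and $|\varphi^{(m)}|\le Cw^{-m}$. Integration by parts gives, for small $\kappa$,

$$s\int\varphi\,\hat F_n^{(r)}\ge s\int\varphi f^{(m)}-C\kappa w\ge cw.$$

Thus the positive part of $s\hat F_n^{(r)}$, restricted to $B_l$, is a measure $\nu_l$ of mass at least $cw$.

For knots $t_l\in B_l$, let $N$ be the normalized B-spline of degree $m$ ([2], Chapter IX). It vanishes outside $[t_0,t_r]$ and satisfies $0\le N\le1$ and $\int N=(t_r-t_0)/r$. The measure $N^{(r)}$ consists of atoms at the points $t_l$, of absolute size

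$$m!\,(t_r-t_0)\Big/\prod_{j\ne l}|t_l-t_j|\le Cw^{-m}.$$

Let $v$ be the average of $\gamma w^rN$ over independent knots $t_l$ with laws proportional to $\nu_l$. For a small constant $0<\gamma\le1$, independent of $\kappa$, we have

$$|v^{(r)}|\le\sum_l\nu_l,\qquad0\le v\le w^r,\qquad|v'|\le Cw^m,\qquad\|v'\|_1\ge\sup v\ge c\gamma w^r.$$

The first bound and the compact support of $v$ imply

$$R(\hat F_n\pm v)=R(\hat F_n)\pm s\int v^{(r)}=R(\hat F_n).$$

Subtract $v$ if $\hat F_n\ge Y$ somewhere in $J$, and add it otherwise. Since $\operatorname{osc}_J(\hat F_n-Y)\le2w^r$, at each point the new function either lies between $\hat F_n$ and $Y$, or is within $3w^r\le|D|$ of $Y$. So $Q$ does not increase. Monotonicity is preserved for large $n$. If $\kappa\le c\gamma/2$, the new error on $J$ is at least $\kappa w^r$.

Do this on every such $J$, and make the reflected changes on $-J$. The result is a symmetric minimizer whose error is at least $\kappa w^r$ on each of the $c/w$ intervals. Its total error is at least $c\kappa w^m$. ∎

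**Proof of Theorem 2.5.** Each order statistic of the values $F_{n,l}(x)$, $l=1,\dots,k$, is a df in $x$. Its difference from $F$ oscillates on any interval by at most $\max_l\operatorname{osc}(F_{n,l}-F)$, and so obeys (9).

If $k$ is odd, let $Y$ be the pointwise median. Then

$$|t-Y|\le\sum_l|t-F_{n,l}|-\sum_l|Y-F_{n,l}|\le k|t-Y|.$$

Hence

$$\|\hat F_n-Y\|_1+\beta R(\hat F_n)\le k\|G_h-Y\|_1+\beta R(G_h),$$

and the proof of Theorem 2.1 applies.

If $k$ is even, the upper bound follows by comparison with $F$, as in Theorem 2.2 (i). For the lower bound, use the density constructed for $p=1$ in Theorem 2.2 (ii). Denote the two middle values of the $F_{n,l}(x)$ by $Y(x)\pm D(x)$, with $D\ge0$. Then (16) again holds with probability tending to one.

The variables $\sqrt n(F_{n,l}-F)(1/3)$ converge in law to independent nondegenerate normal variables. So $\sqrt nD(1/3)$ converges in law to a strictly positive variable. For small $\theta$ and large $n$, therefore, $D\ge C_2w^r$ on $T$ with probability at least $1-\varepsilon$.

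The function $t\mapsto\sum_l|t-F_{n,l}(x)|$ is convex and is minimal throughout $[Y(x)-D(x),Y(x)+D(x)]$. Thus, if (17) held, the function $\tilde G$ constructed there would lower the penalty without increasing the sum of distances. This is impossible for any $\beta>0$. Hence $e(\hat F_n)\ge cn^{-m/(2m+2)}$. ∎
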